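\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\musc}{\mu_{\mathsf{sc}}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\tX}{\widetilde{X}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

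\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{How many patterns break the semicircular law?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Banerjee and Talukdar fill each row of an $n\times n$ matrix with a permutation of the same $n$ random variables and symmetrize. They show that the spectrum is close to the semicircular law for all but a vanishing proportion of the $(n!)^n$ patterns. For i.i.d.\ variables of mean $0$ and variance $1$, we find how small this proportion is. For fixed $\eps\le 1/3$ and large $n$, the proportion of patterns that miss the semicircular law by $\eps$ in the bounded-Lipschitz distance lies between $(n!)^{-3\eps n}$ and $(n!)^{-c\eps n}$, where $c>0$ is absolute. We also find the exact exponent for each law in a class that contains the semicircular laws of variance at most $2$. Both results come from a counting principle for unrestricted patterns on $m\to\infty$ variables: up to small changes of the law and a factor $m^{o(n^2)}$, the number of patterns with a given expected spectral law is $m^\kappa$, where $\kappa$ is the largest number of independent variables with which that law can be produced.
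\end{abstract}

\keywords{Semicircular law, patterned random matrices, large deviations}
\maketitle

\section{Introduction}
A Wigner matrix is built from about $n^2/2$ independent variables, and its empirical spectral distribution (ESD) converges to the semicircular law $\musc$, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. Toeplitz, Hankel and circulant matrices repeat $O(n)$ variables according to a fixed pattern, and their limits have unbounded support \cite{BDJ06,Bos18}. Schenker and Schulz-Baldes \cite{SSB05} gave conditions under which repetitions preserve the semicircular law, but those conditions exclude patterns with $O(n)$ variables. In response to a question of Bose, Banerjee and Talukdar \cite{BT26} showed that $n$ variables can be enough. They place a permutation of the same $n$ variables in every row and symmetrize the result. By their Corollary~4.1, all but a proportion $o(1)$ of the $(n!)^n$ choices of permutations give an ESD close to $\musc$ with high probability.

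We determine how far this $o(1)$ can be improved. The proof in \cite{BT26} applies Markov's inequality to the unconditional probability of a deviation. For Gaussian variables that method cannot go below $e^{-Cn}$, which is the chance that all $n$ variables are small. The theory of matrices with independent entries \cite{BAG97,GZ00} suggests $e^{-cn^2}$. We show that the proportion is smaller still. For a deviation of size $\eps$ it is
\[
 \exp\bigl(-\Theta(\eps\, n^2\log n)\bigr).
\]
Thus a family of patterns can break the semicircular law only by giving up a positive fraction of its entropy, and a fraction of order $\eps$ is enough.

The explanation lies in the quantity that Bose asked about, the number of independent variables. Suppose that a spectral law can be produced with $\kappa$ independent variables. Replacing each of them by one of $m$ variables chosen at random hardly changes the spectrum when $m$ is large, and it gives about $m^\kappa$ patterns. Our main tool is the converse: to leading exponential order, there are no more patterns than these. In the absence of the permutation constraint, this identifies the large deviation rate for the expected ESD of a random pattern.

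The converse is proved by an encoding argument. Its iterative form follows the weak regularity lemma of Frieze and Kannan \cite{FK99} and the fingerprint method of Kleitman and Winston \cite{KW82}. Controlling large deviations through a small family of derivatives is an idea of Chatterjee and Dembo \cite{CD16}, who use gradients where we use Hessians. The linear dependence on $\eps$ needs a separate stability estimate for the Dyson equation, in which we borrow a Perron--Frobenius argument from Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK19}.

\section{The model}
Throughout, $\xi_1,\xi_2,\ldots$ are i.i.d.\ copies of a fixed real variable $\xi$ with $\bbE\xi=0$ and $\bbE\xi^2=1$. No higher moment is assumed. (In \cite{BT26} the laws may differ, but all moments are bounded.) Let $\cS_n$ be the set of permutations of $[n]$. For $\phi=(\phi_1,\ldots,\phi_n)\in\cS_n^n$, the matrix of \cite{BT26} is
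\[
 \tX_\phi:=\Bigl(\frac{\xi_{\phi_i(j)}+\xi_{\phi_j(i)}}{\sqrt{2n}}\Bigr)_{i,j\in[n]}.
\]

We also need a more general setting. For an $n\times n$ matrix $B$, write $\tr B=\frac1n\Tr B$ and $\|B\|_2^2=\tr B^*B$, and let $\|B\|$ be the operator norm. A \emph{layout} with $N$ cells is a linear map $\Lambda$ from $\bbR^N$ to the real symmetric $n\times n$ matrices such that
\begin{equation}\label{eq:layout}
 \|\Lambda y\|_2^2\le \frac4N\,|y|^2\qquad\text{for all }y\in\bbR^N.
\end{equation}
A \emph{pattern} is a vector $\phi\in[m]^N$, and $\phi(c)$ is the \emph{label} of the cell $c$. The pattern produces the matrix $\Lambda\xi_\phi$, where $\xi_\phi=(\xi_{\phi(c)})_{c\in[N]}$.

The layout $\Lambda_0Y=(Y+Y^\top)/\sqrt{2n}$ has $N=n^2$ cells and satisfies \eqref{eq:layout} with $2$ in place of $4$. Viewing $\cS_n^n$ as a subset of $[n]^{n^2}$, we have $\tX_\phi=\Lambda_0\xi_\phi$. Another layout writes $y/\sqrt n$ on and above the diagonal and reflects it. Its patterns are the link functions of \cite{Bos18}.

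For a partition $\cP$ of $[N]$, let $\xi_\cP\in\bbR^N$ be constant on each block, with independent copies of $\xi$ on different blocks. The number of blocks $|\cP|$ is the number of independent variables used. We identify a pattern with its partition into level sets when only the law of $\xi_\phi$ matters.

\section{Preliminaries}
We write $\mu_B$ for the ESD of a symmetric matrix $B$, and $\bmu_B=\bbE\mu_B$. When the layout is understood, $\bmu_\phi$ and $\bmu_\cP$ denote the expected ESDs of $\Lambda\xi_\phi$ and $\Lambda\xi_\cP$. These expectations are over the variables $\xi_a$ only, even if $\phi$ is random. The semicircular law of variance $s$ is $\musc^s$, with $\musc^0=\delta_0$. The bounded-Lipschitz distance $\dBL(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$ with $\|f\|_\infty\le1$.

We use the following standard facts; see \cite[Appendix~A]{BS10} for the first two.
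\begin{enumerate}
\item[(F1)] $\dBL(\mu_A,\mu_B)\le\|A-B\|_2$. In particular, random vectors $y,y'$ satisfy $\bbE\,\dBL(\mu_{\Lambda y},\mu_{\Lambda y'})\le2(\bbE|y-y'|^2/N)^{1/2}$.
\item[(F2)] $|\tr f(A)-\tr f(B)|\le\|f'\|_{L^1}\rank(A-B)/n$ for Lipschitz $f$.
\item[(F3)] $|\frac{d^2}{dt^2}\tr f(A+tB)|\le\|f''\|_\infty\|B\|_2^2$ for $f\in C_c^\infty(\bbR)$.
\item[(F4)] Given $K,\eps>0$, there are $f_1,\ldots,f_L\in C_c^\infty(\bbR)$ and $\gamma>0$ with the following property. If $\mu,\nu$ are probability measures, $\int x^2\,d\nu\le K$, and $|\int f_l\,d(\mu-\nu)|\le\gamma$ for all $l$, then $\dBL(\mu,\nu)\le\eps$.
\item[(F5)] $\xi$ can be realized as a function of a standard Gaussian $g$. It is then an $L^2$ limit of variables $\psi(g)$ with $\psi\in C_c^\infty(\bbR)$.
\item[(F6)] If $F$ is smooth with bounded first and second derivatives, and $V_t\sim\mathcal N(0,t\Sigma_1+(1-t)\Sigma_0)$, then
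\[
 \bbE F(V_1)-\bbE F(V_0)=\frac12\int_0^1\bbE\Tr\bigl[\nabla^2F(V_t)(\Sigma_1-\Sigma_0)\bigr]\,dt.
\]
\end{enumerate}

\section{Main results}
The exceptional set in \cite[Corollary~4.1]{BT26} is
\[
 B_n(\eps,\delta):=\bigl\{\phi\in\cS_n^n:\ \bbP[\dBL(\mu_{\tX_\phi},\musc)>\eps]>\delta\bigr\}.
\]

\begin{theorem}[Size of the exceptional set]\label{thm:bad}
Let $c=10^{-7}$. Fix $0<\eps\le1/3$ and $0<\delta<1$. For all large $n$,
\[
 (n!)^{-3\eps n}\le\frac{|B_n(\eps,\delta)|}{(n!)^n}\le(n!)^{-c\eps n}.
\]
\end{theorem}

The constants are not optimized. For many individual laws we can find the exponent exactly.

\begin{definition}[Block laws]
Let $\Gamma$ be a simple graph on $\bbZ_k$, and divide $[n]$ into $k$ nearly equal intervals. Consider a symmetric matrix $(x_{ij}/\sqrt n)$ with independent centered entries drawn from finitely many square-integrable laws. Suppose the off-diagonal $x_{ij}$ in block $(u,v)$ have variance $1\pm\one\{uv\in\Gamma\}$. Let $\mu_\Gamma^\pm$ be its limiting ESD, and let $\cW$ be the weak closure of the set of all these laws.
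\end{definition}

The limit exists, depends only on $\Gamma$ and the sign, and is supported in $[-\sqrt8,\sqrt8]$; see \cite{AZ06}, and truncate using (F1). An $r$-regular graph gives $\musc^{1\pm r/k}$ \cite{GNT15}. Hence $\cW$ contains $\musc^s$ for every $s\in[0,2]$.

\begin{theorem}[Exact exponents]\label{thm:exact}
Let $\mu$ be a probability measure with $s:=\int x^2\,d\mu\le2$, and put
\[
 e_n(\mu,\eps):=\frac{\log\#\{\phi\in\cS_n^n:\ \dBL(\bmu_\phi,\mu)\le\eps\}}{n\log n!}.
\]
Then
\[
 \lim_{\eps\downarrow0}\limsup_{n\to\infty}e_n(\mu,\eps)\le\min\Bigl\{s,\frac{3-s}2\Bigr\}.
\]
If $\mu\in\cW$, then equality holds, also with $\liminf$ in place of $\limsup$.
\end{theorem}

Both theorems rest on the next one. Fix a layout. For a set $\cA$ of probability measures, define
\[
 Z_m(\cA):=\#\{\phi\in[m]^N:\bmu_\phi\in\cA\},\qquad
 \kappa(\cA):=\max\{|\cP|:\bmu_\cP\in\cA\},
\]
with $\max\emptyset=-\infty$. The maximum is over all partitions of $[N]$, so it does not involve $m$. Let $\cA^\eps$ consist of the probability measures within distance $\eps$ of some member of $\cA$.

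\begin{theorem}[Counting principle]\label{thm:count}
For every $\eps>0$ there is $m_0$, depending only on $\eps$ and the law of $\xi$, such that for all $m\ge m_0$, all layouts and all $\cA$,
\[
 Z_m(\cA)\le m^{\kappa(\cA^\eps)+\eps N}
 \qquad\text{and}\qquad
 Z_m(\cA^\eps)\ge\tfrac12\,m^{\kappa(\cA)}.
\]
\end{theorem}

The upper bound applies to $\cS_n^n$ by inclusion. The lower bound counts unrestricted patterns, so we use explicit examples for the lower bounds in Theorems~\ref{thm:bad} and~\ref{thm:exact}. We do not determine the exponent in $\cS_n^n$ for general laws outside $\cW$.

\begin{corollary}[Large families]\label{cor:large}
Take any sequence of layouts, with $m\to\infty$, and families $\cF\subseteq[m]^N$ with $\log|\cF|\sim N\log m$. Let $\Phi$ be uniform on $\cF$, and let $\cD$ be the partition into singletons. Then $\dBL(\bmu_\Phi,\bmu_\cD)\to0$ in probability.
\end{corollary}

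In particular, the semicircular law does not need the permutations to be independent. It holds for most members of any subset of $\cS_n^n$ of size $(n!)^{(1-o(1))n}$. The proofs are in Section~\ref{sec:proofs}.

\section{Examples}\label{sec:examples}
Fix a simple graph $\Gamma$ on $\bbZ_k$ with $e$ edges. Put $b=\lfloor n/k\rfloor$, and split $[kb]$ into intervals $I_u$, $u\in\bbZ_k$, of length $b$. Set $\phi_i(j)=j$ if $i>kb$ or $j>kb$. For $i\in I_u$, we let $\phi_i$ map $I_v$ bijectively onto $I_{u+v}$, so that $\phi\in\cS_n^n$. Call the block $I_u\times I_v$ \emph{free} if it is filled with an arbitrary Latin square on the symbols $I_{u+v}$. We define two families.

\emph{The family $\cF_\Gamma^-$.} If $uv\notin\Gamma$, the block is free. If $uv\in\Gamma$, every $\phi_i$ with $i\in I_u$ is increasing on $I_v$. In such a block the array $(\xi_{\phi_i(j)})$ has identical rows, and hence rank at most one. The free blocks contain $N=(k^2-2e)b^2$ cells, and $\mu_\Gamma^-$ has second moment $s=1-2e/k^2$.

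\emph{The family $\cF_\Gamma^+$.} If $uv\notin\Gamma$, the block is free. For each edge $uv$, one of the blocks $I_u\times I_v$ and $I_v\times I_u$ is free, and the other is its transpose. This doubles the variance of the corresponding entries of $\tX_\phi$. Here $N=(k^2-e)b^2$, and $\mu_\Gamma^+$ has second moment $s=1+2e/k^2$.

There are at least $(b!)^{2b}/b^{b^2}$ Latin squares of order $b$ \cite[Chapter~17]{vLW01}. Therefore, in both cases,
\begin{equation}\label{eq:size}
 \log|\cF_\Gamma^\pm|\sim N\log n,\qquad \frac N{n^2}\to\min\Bigl\{s,\frac{3-s}2\Bigr\}.
\end{equation}

\section{Proofs}\label{sec:proofs}
We begin with Theorem~\ref{thm:count}. For a partition $\cP$ of $[N]$, let $K_\cP$ be the $N\times N$ matrix whose $(c,c')$ entry is $1$ if $c,c'$ lie in the same block and $0$ otherwise. It is positive semidefinite with unit diagonal. The first lemma says that a pattern can be refined, without a given family of matrices noticing, until it has about as many blocks as it takes labels to describe it.

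\begin{lemma}\label{lem:split}
For $0<\eps<1$ there is $C=C(\eps)$ with the following property. Let $\cH$ be a finite nonempty set of real symmetric $N\times N$ matrices of operator norm at most $1$. Then each $\phi\in[m]^N$ can be assigned a partition $\cP(\phi)$ refining it, such that
\[
 |\Tr H(K_\phi-K_{\cP(\phi)})|\le\eps N\qquad\text{for all }H\in\cH,
\]
and $\#\{\phi:|\cP(\phi)|\le k\}\le(2^N|\cH|)^C\,m^{k+\eps N}$ for all $k$.
\end{lemma}

\begin{proof}
Put
\[
 R=\lceil2/\eps\rceil,\qquad\alpha=\frac{\eps^2}{7200},\qquad\rho=\frac{\eps\alpha^2}{4R},\qquad\lambda=\frac{\rho\eps}4.
\]
We run a procedure on $\phi$ and keep a record from which a reader who knows $\cH$, but not $\phi$, can follow it. The state consists of a set $D$ of \emph{settled} cells, whose labels the reader knows, and a partition of the other cells into \emph{clusters}. Each cluster has at most $R$ cells, all with the same label. Initially $D=\emptyset$ and the clusters are singletons. The blocks of the current partition $\cP$ are the clusters and the nonempty sets $D\cap\phi^{-1}(a)$.

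If the required inequality holds for every $H$, stop and set $\cP(\phi)=\cP$. Otherwise record an $H$ that violates it. We show how to reduce the number of clusters by at least $\alpha N/R$.

Let $\Pi_S$ denote the coordinate projection onto $S\subseteq[N]$. The reader can compute
\[
 A:=\Pi_{D^c}H(I+\Pi_D)-\sum_{Q\text{ a cluster}}\Pi_QH\Pi_Q,
\]
and $\|A\|\le3$. The entry $A_{cc'}$ vanishes if $c\in D$ or if $c,c'$ lie in the same cluster. Put $\sigma_c=\sum_{c':\phi(c')=\phi(c)}A_{cc'}$. The matrix $K_\phi-K_\cP$ is the indicator of the pairs with equal labels that are neither both settled nor in one cluster. Since $H$ is symmetric,
\[
 \Bigl|\sum_c\sigma_c\Bigr|=|\Tr H(K_\phi-K_\cP)|>\eps N,
 \qquad\text{while}\qquad
 \sum_c\sigma_c^2\le\sum_{a\in[m]}|A\one_{\phi^{-1}(a)}|^2\le9N.
\]
By Cauchy--Schwarz, the set $U=\{c:|\sigma_c|\ge\eps/2\}\subseteq D^c$ has at least $\eps^2N/36$ elements. Call $c\in U$ \emph{linked} if $|A_{cc'}|\ge\lambda$ for some $c'$ with $\phi(c')=\phi(c)$. Record which of the following cases holds.

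\smallskip\noindent\textbf{Case 1: at least half of $U$ is linked.}
At most $9N/\lambda^2$ pairs satisfy $|A_{cc'}|\ge\lambda$, and the reader knows them. Record which of them have equal labels. These pairs define a graph whose vertices are the clusters and the settled cells. Settle every component that contains a settled cell, and merge each other component into one cluster. At least $|U|/(2R)$ clusters are not isolated, so the number of clusters falls by at least $|U|/(4R)\ge\alpha N/R$. If a cluster now has more than $R$ cells, record its label and settle it.

\smallskip\noindent\textbf{Case 2: more than half of $U$ is not linked.}
Let $S$ contain each cell independently with probability $\rho$, and put $z(c,a)=(A\one_{S\cap\phi^{-1}(a)})_c$. Fix an unlinked $c\in U$, and let $z=z(c,\phi(c))$ have mean $u$ and variance $v$. Then $|u|=\rho|\sigma_c|\ge2\lambda$, and $z-u$ is a sum of independent centered terms bounded by $\lambda$. Hence
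\[
 \bbE z^4\le8(u^4+3v^2+\lambda^2v)\le26(\bbE z^2)^2.
\]
By the Paley--Zygmund inequality,
\[
 \bbP[|z|\ge\lambda]\ge\bbP[z^2\ge\tfrac14\bbE z^2]\ge\frac{9}{16\cdot26}>\frac1{50}.
\]
Thus the number $J$ of cells $c\in U$ with $|z(c,\phi(c))|\ge\lambda$ has $\bbE J\ge|U|/100\ge2\alpha N$. Since $J\le N$, we get $\bbP[J\ge\alpha N]\ge\alpha$. Also $\bbP[|S|>2\rho N/\alpha]\le\alpha/2$. So we can fix $S$ with $|S|\le2\rho N/\alpha$ and $J\ge\alpha N$.

Record $S$, using $N$ bits, and the labels of its cells. The reader can now compute every $z(c,a)$. Since $\sum_{c,a}z(c,a)^2\le9N$, at most $9N/\lambda^2$ pairs $(c,a)$ satisfy $|z(c,a)|\ge\lambda$. Record which of them have $\phi(c)=a$. This reveals the labels of at least $\alpha N$ unsettled cells. Settle their clusters, of which there are at least $\alpha N/R$.

\smallskip\noindent\textbf{Counting the records.}
The procedure stops after at most $R/\alpha$ rounds. Oversized clusters account for at most $N/R\le\eps N/2$ recorded labels in total. The samples account for at most $(R/\alpha)(2\rho N/\alpha)=\eps N/2$. At the end, record the labels of the remaining clusters, of which there are at most $|\cP(\phi)|$. The record now determines $\phi$.

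If $|\cP(\phi)|\le k$, the record consists of three lists: at most $R/\alpha$ members of $\cH$, at most $(R/\alpha)(1+N+9N/\lambda^2)$ bits, and at most $k+\eps N$ labels. The last two lists can be padded to fixed lengths. Counting the possible lists finishes the proof.
\end{proof}

We next show that exponentially many test matrices suffice to control the spectrum.

\begin{proposition}\label{prop:refine}
For $0<\eps<1$ there is $C$, depending only on $\eps$ and the law of $\xi$, with the following property. For every layout and every $m$, each $\phi\in[m]^N$ can be assigned a partition $\cP(\phi)$ such that $\dBL(\bmu_\phi,\bmu_{\cP(\phi)})\le\eps$ and $\#\{\phi:|\cP(\phi)|\le k\}\le C^Nm^{k+\eps N}$ for all $k$.
\end{proposition}

\begin{proof}
By (F5), choose $\psi\in C_c^\infty(\bbR)$ with $\|\xi-\psi(g)\|_{L^2}\le\eps/16$. Choose $0<\eta\le1$ with $\eta\|\psi'\|_\infty\le\eps/16$. Let $V_\cP\sim\mathcal N(0,K_\cP+\eta^2I)$, and let $\nu_\cP$ be the expected ESD of $\Lambda\psi(V_\cP)$, where $\psi$ acts coordinatewise. By (F1),
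\begin{equation}\label{eq:smooth}
 \dBL(\nu_\cP,\bmu_\cP)\le\eps/4\qquad\text{for every }\cP.
\end{equation}
Take $f_1,\ldots,f_L$ and $\gamma$ from (F4), with $K=4\|\psi\|_\infty^2$ and accuracy $\eps/2$. After rescaling them, we may assume that $4\|f_l''\|_\infty\|\psi'\|_\infty^2\le1$ and $\gamma\le\eps$.

Put $F_l(v)=\tr f_l(\Lambda\psi(v))$. By the chain rule, (F3) and \eqref{eq:layout}, the matrix $N\nabla^2F_l(v)$ is the sum of a diagonal matrix, coming from $\psi''$, and a symmetric matrix $H_l(v)$ with $\|H_l(v)\|\le1$.

Call a triple $(l,\cP,\cQ)$ \emph{separated} if $|\bbE F_l(V_\cQ)-\bbE F_l(V_\cP)|>\gamma$. Fix such a triple and put
\[
 h(v)=\frac1{2N}\Tr H_l(v)(K_\cQ-K_\cP).
\]
Then $|h|\le1$, since $K_\cP$ and $K_\cQ$ have trace norm $N$. Their difference has zero diagonal. So (F6) gives $t\in[0,1]$ with $\bbE|h(V_t)|>\gamma$, where $V_t$ has covariance $tK_\cQ+(1-t)K_\cP+\eta^2I$. It follows that $\bbP[|h(V_t)|>\gamma/2]\ge\gamma/2$.

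Let $\mathbb B$ be the centered ball of radius $\sqrt{8N/\gamma}$ in $\bbR^N$. Since $\bbE|V_t|^2\le2N$, the vector $V_t$ lies in
\[
 E:=\{v\in\mathbb B:|h(v)|>\gamma/2\}
\]
with probability at least $\gamma/4$. The density of $V_t$ is at most $(2\pi\eta^2)^{-N/2}$, and $\mathbb B$ has volume at most $(16\pi e/\gamma)^{N/2}$. Hence $E$ occupies a fraction at least $C_1^{-N}$ of $\mathbb B$, with $C_1=C_1(\gamma,\eta)$.

There are at most $LN^{2N}$ triples. By a union bound, $\lceil C_1^N(1+\log(LN^{2N}))\rceil$ independent uniform points of $\mathbb B$ meet the set $E$ of every separated triple with positive probability. Fix such points, and let $\cH$ consist of all the matrices $H_l(v)$ at these points. Then $|\cH|\le C_2^N$, where $C_2$ depends only on $\eps$ and the law of $\xi$.

Apply Lemma~\ref{lem:split} to $\cH$ with accuracy $\gamma$. This gives the counting bound. For a triple $(l,\cP(\phi),\phi)$ it also gives $|h|\le\gamma/2$ at every chosen point, so the triple is not separated. Therefore $\dBL(\nu_\phi,\nu_{\cP(\phi)})\le\eps/2$, and \eqref{eq:smooth} completes the proof.
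\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We may assume $\eps<1$. Apply Proposition~\ref{prop:refine} with $\eps/2$. If $\bmu_\phi\in\cA$, then $|\cP(\phi)|\le\kappa(\cA^\eps)$. The upper bound follows once $m^{\eps/2}\ge C$.

For the lower bound, fix a partition $\cP$, and form $\Phi$ by giving its blocks independent uniform labels from $[m]$. Then $\Phi$ is uniform on a set of $m^{|\cP|}$ patterns. It suffices to show that $\dBL(\bmu_\Phi,\bmu_\cP)\le\eps$ with probability at least $1/2$.

Let $f\in C_c^\infty(\bbR)$ and $F(y)=\tr f(\Lambda y)-\int f\,d\bmu_\cP$. If $(\xi'_a)$ is an independent copy of $(\xi_a)$, then
\begin{equation}\label{eq:replica}
 \bbE\Bigl(\int f\,d(\bmu_\Phi-\bmu_\cP)\Bigr)^2=\bbE\bigl[F(\xi_\Phi)F(\xi'_\Phi)\bigr].
\end{equation}
Given $(\xi_a,\xi_a')_{a\le m}$, the pairs placed on the blocks are i.i.d.\ samples from the empirical measure of these $m$ points. Let $w_m^2$ be the expected squared $2$-Wasserstein distance from this empirical measure to the law of $(\xi_1,\xi_1')$. Since $\bbE\xi^2<\infty$, we have $w_m\to0$. Coupling optimally on each block gives two independent copies $y,y'$ of $\xi_\cP$ with
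\[
 \bbE\bigl(|\xi_\Phi-y|^2+|\xi'_\Phi-y'|^2\bigr)=Nw_m^2.
\]
Now $\bbE[F(y)F(y')]=0$, so by (F1) the quantity \eqref{eq:replica} is at most $8\|f\|_\infty\|f'\|_\infty w_m$. Since $\int x^2\,d\bmu_\cP\le4$, Chebyshev's inequality and (F4) finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
If $|\cP|=(1-p)N$, then at most $2pN$ cells lie in blocks that are not singletons. Resampling these cells and using (F1) gives $\dBL(\bmu_\cP,\bmu_\cD)\le4\sqrt p$. Fix $0<\eps<1$, and apply Theorem~\ref{thm:count} with accuracy $\eps^2/32$ to $\cA=\{\mu:\dBL(\mu,\bmu_\cD)>2\eps\}$. The partitions that enter the upper bound have $p\ge\eps^2/16$. Hence $Z_m(\cA)\le m^{(1-\eps^2/32)N}=o(|\cF|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Lower bound.} The laws in $\cW$ have uniformly bounded support, so the second moment is continuous on $\cW$. It therefore suffices to treat $\mu=\mu_\Gamma^\pm$.

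Identify $\phi\in\cF_\Gamma^\pm$ with its restriction to the $N$ free cells. Define $\Lambda y$ as follows: put $y$ in the free cells, copy it to the transposed blocks for the edges of $\Gamma$ in the $+$ case, put zeros elsewhere, and apply $\Lambda_0$. Each coordinate is used at most twice, so $\Lambda$ is a layout. Its independent version satisfies $\bmu_\cD\to\mu_\Gamma^\pm$.

By \eqref{eq:size} and Corollary~\ref{cor:large}, the expected ESD of $\Lambda\xi_\phi$ is within $o(1)$ of $\mu_\Gamma^\pm$ for most $\phi\in\cF_\Gamma^\pm$. The matrix $\tX_\phi-\Lambda\xi_\phi$ has rank at most $2(k^2+2k)$. By (F2) and (F4), the same conclusion holds for $\tX_\phi$. The lower bound follows from \eqref{eq:size} and $n\log n!\sim n^2\log n$.

\smallskip\noindent\textbf{Upper bound.} Use the layout $\Lambda_0$. By Theorem~\ref{thm:count} and a diagonal argument, it suffices to prove the following: if $\bmu_{\cP_n}\to\mu$ and $|\cP_n|/n^2\to\theta$ along a sequence $n\to\infty$, then $\theta\le s\le3-2\theta$.

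The $(i,j)$ entry of $X=\Lambda_0\xi_{\cP_n}$ has variance $2/n$ if the cells $(i,j)$ and $(j,i)$ lie in one block, and $1/n$ otherwise. The first case occurs for at most $n^2-|\cP_n|$ pairs $i<j$. Thus
\[
 \int x^2\,d\bmu_{\cP_n}\le1+\frac1n+2\Bigl(1-\frac{|\cP_n|}{n^2}\Bigr),
\]
and lower semicontinuity gives $s\le3-2\theta$.

Next fix $R\ge2$. Let $\zeta$ be the conditional expectation of $\xi$ on a finite $\sigma$-field, chosen so that $\bbE\zeta^2\ge1-1/R$. For a block $P$ put $E_P=\Lambda_0\one_P$. Then
\[
 X':=\sum_{|P|\le R}\zeta_PE_P
\]
is a conditional expectation of $X$, where the $\zeta_P$ are the corresponding independent copies of $\zeta$. At most $n^2/R$ blocks are omitted, and $\tr E_P^2\ge n^{-2}$. Hence $\bbE\tr X'^2\ge(1-1/R)(\theta-1/R)-o(1)$. In the positive semidefinite order,
\[
 \sum_{|P|\le R}E_P^2\le R\sum_cE_{\{c\}}^2\le2R\,I.
\]
Expanding the fourth power and using $|\tr(E_PE_Q)^2|\le\tr E_P^2E_Q^2$, we get $\bbE\tr X'^4\le12R^2\,\bbE\zeta^4$.

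The function $h_K(x)=x^2-(|x|-K)_+^2$ is convex, grows linearly, and satisfies $x^2-x^4/K^2\le h_K(x)\le x^2$. The map $B\mapsto\tr h_K(B)$ is also convex. The second moments of $\bmu_{\cP_n}$ are bounded, so uniform integrability and Jensen's inequality give
\[
 s\ge\int h_K\,d\mu=\lim_n\bbE\tr h_K(X)\ge\Bigl(1-\frac1R\Bigr)\Bigl(\theta-\frac1R\Bigr)-\frac{12R^2\,\bbE\zeta^4}{K^2}.
\]
Letting $K\to\infty$ and then $R\to\infty$ gives $s\ge\theta$.
\end{proof}

The estimate $4\sqrt p$ used for Corollary~\ref{cor:large} would give Theorem~\ref{thm:bad} only with $\eps^2$ in the upper bound. We now replace it by an estimate that is linear in $p$.

\begin{lemma}\label{lem:dyson}
Let $\beta=10^{-4}$. Let $T\subseteq[n]^2$ be a symmetric set that contains the diagonal and has at most $\beta n$ elements in each row. Let $W$ be a symmetric matrix that vanishes on $T$, and whose other entries above the diagonal are independent copies of $(\xi_1+\xi_2)/\sqrt{2n}$. Let $A$ be a deterministic real symmetric matrix with zero diagonal and $\|A\|_2^2\le\beta$. Then, uniformly in $A$ and $T$,
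\[
 \dBL(\bmu_{A+W},\musc)\le8\|A\|_2^2+64|T|/n^2+o(1).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the Dyson equation.}
Let $S=(s_{ij})$ with $s_{ij}=\frac1n\one\{(i,j)\notin T\}$. Fix $z=x+\ii\eta$ with $\eta>0$, and write $G$ for the resolvent at $z$. The $r$-th derivative of $\tr G$ in one entry is $O_r(n^{-1}\eta^{-r-1})$, whatever $A$ is. So Lindeberg's method \cite{Cha05} replaces the entries of $W$ by real Gaussians, changing $\bbE\tr G$ by a uniform $o(1)$. Next replace these by circular complex Gaussians of the same variances. By (F6), the change is an average of terms $\frac1n\sum_{i,j}s_{ij}\bbE[(G^2)_{ij}G_{ij}]$, and so is at most $n^{-1}\eta^{-3}$.

The resulting Hermitian matrix is $A+\sum_kg_kE_k$, where the $g_k$ are independent standard Gaussians. The $E_k$ run over $(e_ie_j^\top+e_je_i^\top)/\sqrt{2n}$ and $\ii(e_ie_j^\top-e_je_i^\top)/\sqrt{2n}$ for $i<j$ with $(i,j)\notin T$. Let $(\mathsf s_k)$ be a free semicircular family with trace $\tau$. For $t\in[0,1]$ put
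\[
 X_t=tA\otimes1+\sum_kE_k\otimes\mathsf s_k,\qquad M=M_t(z)=(\mathrm{id}\otimes\tau)(X_t-z)^{-1},
\]
and let $\mu_t$ be the law of $X_t$ under $\tr\otimes\tau$. Theorem~2.8 of \cite{BBvH23} bounds $\|\bbE G-M_1\|$ by $\sigma^2v^2\eta^{-5}$, where $\sigma^2=\|\sum_kE_k^2\|\le1$ and $v^2\le1/n$ is the norm of the covariance matrix of the entries. All the measures involved have bounded second moments. Therefore $\dBL(\bmu_{A+W},\mu_1)=o(1)$ uniformly.

Write $M_j=M_{jj}$. The Dyson equation for $X_t$ \cite{HT05} is $M^{-1}=tA-z-\sum_kE_kME_k$, that is,
\begin{equation}\label{eq:dyson}
 M=(tA-\Omega)^{-1},\qquad\Omega=\diag(\omega_i),\qquad\omega_i=z+\sum_js_{ij}M_j.
\end{equation}
In particular, $\im M=M(\im\Omega)M^*$.

\smallskip\noindent\textbf{Step 2: $|\omega_i|\ge1/4$ for all $i$, $z$ and $t$.}
Put $y_i=\im M_i>0$, $r_j=\sum_i|M_{ij}|^2$ and $w=\max_i|\omega_i|$. We have
\begin{equation}\label{eq:ward}
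 y_i=\sum_j|M_{ij}|^2\bigl(\eta+(Sy)_j\bigr).
\end{equation}
Summing gives $\sum_ky_k>\sum_ky_k(Sr)_k$, so $(Sr)_k<1$ for some $k$. Hence $r_j<2$ for at least $(\frac12-\beta)n$ indices $j$. At most $16\beta n$ rows of $A$ have Euclidean length above $1/4$. Removing their indices leaves a set $J$ with $|J|\ge(\frac12-17\beta)n$.

For $j\in J$ we have $|(AM)_{jj}|\le\sqrt2/4<1/2$. Since $t(AM)_{jj}-\omega_jM_j=1$, it follows that $|\omega_jM_j|\ge1/2$. Also $|M_j|\le\sqrt2$. Therefore
\[
 w>\frac13\qquad\text{and}\qquad|M_j|\ge\frac1{2w}\quad\text{for }j\in J.
\]
Let $Q_{ij}=|M_i|s_{ij}|M_j|$ and $u_i=y_i/|M_i|>0$. The term $j=i$ of \eqref{eq:ward} shows that $Qu\le u$ entrywise. Since $Q$ is symmetric with nonnegative entries, $\|Q\|\le1$; this is the argument from \cite{AEK19}. On the other hand,
\[
 (Q\one_J)_i\ge|M_i|\,\frac{|J|/n-\beta}{2w}\ge\frac{|M_i|}{6w}.
\]
Hence $\frac1n\sum_i|M_i|^2\le36w^2$. By Cauchy--Schwarz,
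\[
 |\omega_i-z-\tr M|\le\frac1n\sum_{j:(i,j)\in T}|M_j|\le6\sqrt\beta\,w.
\]
Any two of the $\omega_i$ thus differ by at most $0.12w$, and so $|\omega_i|\ge0.88w>1/4$.

\smallskip\noindent\textbf{Step 3: $\dBL(\mu_1,\mu_0)\le8\|A\|_2^2$.}
Put $B=M(\im\Omega)^{1/2}$ and $B_0=-\Omega^{-1}(\im\Omega)^{1/2}$. Then $BB^*=\im M$ and $B_0B_0^*=\im(-\Omega^{-1})$. By \eqref{eq:dyson}, $B-B_0=t\Omega^{-1}AB$, so Step~2 gives $\|B-B_0\|_2\le4\|AB\|_2$. Since $A$ has zero diagonal, $\tr B_0^*AB_0=0$. Hence
\begin{align*}
 |\tr(A\im M)|&=\bigl|\tr\bigl[(B-B_0)^*AB+B_0^*A(B-B_0)\bigr]\bigr|\\
 &\le6\|AB\|_2^2+2\|AB_0\|_2^2
 =6\tr(A^2\im M)+2\tr\bigl(A^2\im(-\Omega^{-1})\bigr).
\end{align*}
Each $-1/\omega_i$ maps the upper half-plane analytically to itself and is asymptotic to $-1/z$ at $\ii\infty$. So it is the Stieltjes transform of a probability measure. Thus both $\im M$ and $\im(-\Omega^{-1})$ integrate to $\pi I$ over $x\in\bbR$, and
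\[
 \frac1\pi\int_\bbR|\tr(A\im M(x+\ii\eta))|\,dx\le8\|A\|_2^2.
\]
Define a signed measure $\lambda_t$ by $\int h\,d\lambda_t=(\tr\otimes\tau)[(A\otimes1)h(X_t)]$. Its Poisson integral is $\frac1\pi\tr(A\im M)$. Letting $\eta\downarrow0$ shows that $\lambda_t$ has total variation at most $8\|A\|_2^2$. Finally,
\[
 \int f\,d(\mu_1-\mu_0)=\int_0^1\!\int f'\,d\lambda_t\,dt
\]
for polynomials $f$. The $X_t$ are uniformly bounded in $t$, so this extends to $f\in C^1$. The claim follows.

\smallskip\noindent\textbf{Step 4: $\dBL(\mu_0,\musc)\le64q$, where $q=|T|/n^2$.}
At $t=0$ we have $\omega_iM_i=-1$, so $|M_i|\le4$. Averaging this identity over $i$, with $\mathfrak m=\tr M$, gives
\[
 |1+z\mathfrak m+\mathfrak m^2|=\frac1{n^2}\Bigl|\sum_{(i,j)\in T}M_iM_j\Bigr|\le16q.
\]
Since $\mathfrak m$ is bounded, $\mu_0$ has the density $\frac1\pi\im\mathfrak m(x+\ii0)$. For almost every $x\in(-2,2)$, put $\zeta=2\mathfrak m(x+\ii0)+x$ and $\zeta_0=\ii\sqrt{4-x^2}$. Then $|\zeta^2-\zeta_0^2|\le64q$. Also $|\zeta+\zeta_0|\ge\sqrt{4-x^2}$, because $\im\zeta\ge0$. The densities of $\mu_0$ and $\musc$ therefore differ at $x$ by at most
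\[
 \frac{|\zeta-\zeta_0|}{2\pi}\le\frac{32q}{\pi\sqrt{4-x^2}}.
\]
This integrates to $32q$ over $(-2,2)$. It follows that $\mu_0$ has mass at most $32q$ outside this interval, which proves the claim. Steps 1, 3 and 4 together give the lemma.
\end{proof}

\begin{proposition}\label{prop:linear}
For the layout $\Lambda_0$ and any partition with $|\cP|=(1-p)n^2$, we have $\dBL(\bmu_\cP,\musc)\le10^6p+o(1)$, uniformly in $\cP$.
\end{proposition}

\begin{proof}
First, a perturbation of rank at most $r$ changes the distance from an expected ESD to $\musc$ by at most $8r/n$. Indeed, given a test function $f$ for $\dBL$, replace it for $\pm x>2$ by $\min\{1,f(\pm2)+|x|-2\}$. The new function is still a test function, is at least $f$, and has the same integral against $\musc$. Its derivative has $L^1$ norm at most $8$, so (F2) applies.

Let $T$ consist of the diagonal and of all $(i,j)$ such that $(i,j)$ or $(j,i)$ lies in a block that is not a singleton. Then $|T|\le qn^2$ with $q=4p+1/n$. Up to symmetry, the entries of $\Lambda_0\xi_\cP$ outside $T$ are independent copies of $(\xi_1+\xi_2)/\sqrt{2n}$. They are also independent of the entries in $T$.

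Let $\beta=10^{-4}$ and $n\ge1/\beta$. At most $qn/\beta$ rows contain more than $\beta n$ elements of $T$. Replace the off-diagonal entries in these rows and columns by fresh copies of $(\xi_1+\xi_2)/\sqrt{2n}$, and delete their positions from $T$. This costs at most $16q/\beta$. Then set the diagonal to zero, which costs $o(1)$ by (F1).

The matrix is now $A+W$, with $T$ and $W$ as in Lemma~\ref{lem:dyson}. Here $A$ has zero diagonal, is independent of $W$, and satisfies $\bbE\|A\|_2^2\le2q$. Condition on $A$. Use the lemma if $\|A\|_2^2\le\beta$, and the trivial bound $\dBL\le2\le2\|A\|_2^2/\beta$ otherwise. Averaging over $A$ gives
\[
 \dBL(\bmu_\cP,\musc)\le\frac{16q}\beta+\frac{4q}\beta+64q+o(1)\le10^6p+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
We first show that
\begin{equation}\label{eq:conc}
 \sup_{\phi\in\cS_n^n}\bbE\,\dBL(\mu_{\tX_\phi},\bmu_\phi)\to0.
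\end{equation}
By (F1) and (F5), it suffices to prove this with $\xi_a=\psi(g_a)$, where $\psi\in C_c^\infty(\bbR)$. Each label occurs exactly $n$ times. So for $f\in C_c^\infty(\bbR)$, the variable $\tr f(\tX_\phi)$ is a Lipschitz function of $(g_1,\ldots,g_n)$ with constant at most $2\|f'\|_\infty\|\psi'\|_\infty/\sqrt n$. The Gaussian Poincar\'e inequality and (F4) give \eqref{eq:conc}.

\smallskip\noindent\textbf{Upper bound.}
By \eqref{eq:conc}, for large $n$ every $\phi\in B_n(\eps,\delta)$ has $\bmu_\phi\in\cA:=\{\mu:\dBL(\mu,\musc)\ge\eps/2\}$. Proposition~\ref{prop:linear} gives $\kappa(\cA^{c\eps})\le(1-4c\eps)n^2$ for large $n$. Theorem~\ref{thm:count}, with $m=n$ and accuracy $c\eps$, then yields
\[
 |B_n(\eps,\delta)|\le n^{(1-3c\eps)n^2}.
\]
Since $(n!)^n=n^{(1-o(1))n^2}$, the upper bound follows.

\smallskip\noindent\textbf{Lower bound.}
Put $s=1-\frac52\eps$. The test function $\min\{|x|,2\}-1$ gives
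\[
 \dBL(\musc^s,\musc)\ge\frac8{3\pi}(1-\sqrt s)\ge\frac{10}{3\pi}\,\eps>1.06\,\eps.
\]
By Theorem~\ref{thm:exact}, at least $(n!)^{(s-o(1))n}$ patterns in $\cS_n^n$ satisfy $\dBL(\bmu_\phi,\musc^s)\le\eps/100$. By \eqref{eq:conc}, all of them lie in $B_n(\eps,\delta)$ for large $n$. Since $s>1-3\eps$, the proof is complete.
\end{proof}

\end{document}
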